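# The Price of Checking a Warm Start in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear contextual bandit that is warm started from an exact guess of its parameter has no need to explore. But the drift between guess and truth is seldom known, so the guess must be checked, and checking incurs regret. We determine this cost up to logarithmic factors, for Gaussian noise and an unrestricted number of arms. Consider dimension $d$, horizon $T$, and a worst-case regret budget $W$ between $\tilde O(d\sqrt T)$ and a small multiple of $T$. The best achievable regret at an exact guess is $\tilde\Theta(\kappa dT/W)$. Here $\kappa=1$ if contexts are fixed in advance, $\kappa=\sqrt d$ if they may depend on past arms, and $\kappa=d$ if they may also depend on past rewards. The three settings share the minimax rate $d\sqrt T$, yet retaining that rate costs $\sqrt T$, $\sqrt{dT}$ and $d\sqrt T$ respectively at an exact guess. In the last setting, no learner that retains it gains more than logarithmic factors from an exact guess. The matching lower bounds use a guess of norm $1/2$ and exponentially many arms. Our learners adapt to any amount of drift, although the one for fixed contexts takes exponential time.

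**Keywords:** linear contextual bandits, warm start, concept drift, regret lower bounds

## 1. Introduction

Bandit learners are often deployed with prior knowledge, such as a supervised model (Zhang et al., 2019) or the outcome of an earlier deployment. Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) encode this knowledge as a guess $\hat\mu$ of the reward parameter $\theta_\star$, and let the bandit learn the drift $\theta_\star-\hat\mu$. Their regret bounds require a known bound $S$ on the norm of the drift, and a hyperparameter $\alpha$ sets how far the guess is trusted. They propose learning $\alpha$ by empirical Bayes, and leave open both the regret of this scheme and the removal of $S$. Their own lower bound concerns an exact guess, and covers only $\epsilon$-greedy.

We ask how much *any* such scheme can achieve. Let $H$ be a learner's regret when the guess is exact, and $W$ its worst-case regret. The answer turns on what the "adversarially chosen" contexts of the model may depend on. Up to logarithmic factors, and under the conditions of Corollary 4, it is as follows.

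| Contexts may depend on | $\kappa$ | Optimal $HW$ | Optimal $H$ when $W=\tilde O(d\sqrt T)$ |
|---|---|---|---|
| nothing that happens during play | $1$ | $dT$ | $\sqrt T$ |
| past arms | $\sqrt d$ | $d^{3/2}T$ | $\sqrt{dT}$ |
| past arms and rewards | $d$ | $d^2T$ | $d\sqrt T$ |

Trade-offs of this kind originate with Lattimore (2015), who obtained the product $kT$ for $k$ independent arms. The closest work to ours is that of Cutkosky, Dann, Das and Zhang (2022). They obtain the product $dT$ for an action hint on the unit ball, where the benchmark is regret against the hint. The lower bound in our first row is therefore of a known order. Their upper bound relies on the ball and on replaying a fixed perturbation, and neither is available when contexts change arbitrarily.

Cheung and Lyu (2024) show that biased offline data cannot always be used safely without a bound on the bias. Zhou et al. (2026) carry this over to linear bandits by embedding independent arms, and then assume such a bound. Han, Lin, Ding and Zhang (2026) also estimate the bound from data, with a guarantee that depends on the realised trajectory. Jin (2026) separates adaptive from oblivious contexts in *minimax* regret, by a gap that closes once $\log k$ is of order $d$. Our separations hold in that very regime.

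The contributions of this paper are:

- A lower bound for all learners and all three classes of contexts (Theorem 3). With exponentially many arms, it raises the known product $dT$ to $d^{3/2}T$ and $d^2T$ for the two adaptive classes.
- A polynomial-time learner that matches both adaptive bounds up to logarithms (Theorem 1).
- An exponential-time learner that attains $\tilde O(dT)$ on every fixed sequence of contexts (Theorem 2). One tuning has regret $\tilde O(\sqrt T+\min\{ST,d\sqrt T\})$ for all $S$ at once.

## 2. Background: Warm Starts and Three Classes of Contexts

In round $t\in[T]$ the learner sees contexts $x_t(1),\dots,x_t(k)\in\mathbb R^d$ and pulls an arm, whose context we denote by $x_t$. It observes $r_t=\theta_\star^\top x_t+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,1)$ variables, independent of both players' randomisation. The contexts, $\theta_\star$ and the guess $\hat\mu$ lie in the unit ball. The drift is $\delta_\star=\theta_\star-\hat\mu$, and

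$$Reg(T)=\sum_{t=1}^T\Big(\max_i\theta_\star^\top x_t(i)-\theta_\star^\top x_t\Big).$$

Throughout, $d\ge8$, $T\ge2$ and $L=\log(dT)>2$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O,\tilde\Theta$ hide powers of $L$.

The rule that generates the contexts may depend on $\theta_\star$ and on the learner's algorithm. We distinguish three classes of rule.

1. *Oblivious* ($\kappa=1$): all contexts are fixed before play.
2. *Action-adaptive* ($\kappa=\sqrt d$): contexts may depend on the arms pulled earlier.
3. *Reward-adaptive* ($\kappa=d$): contexts may also depend on the earlier rewards.

For a given learner and class, the *regret profile* is

$$\mathcal R(S)=\sup\{\mathbb E\,Reg(T):\ \|\delta_\star\|\le S,\ \text{context rule in the class}\}.$$

Thus $\mathcal R(0)$ is the regret at an exact guess and $\mathcal R(2)$ is the worst-case regret. Our learners know $T$ and the class, but not $S$.

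Let $V_t=I+\sum_{s<t}x_sx_s^\top$. We use four known facts. The first three are from Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1, Lemma 11, Theorem 3) and hold in all three classes. The fourth is from Laurent and Massart (2000, Lemma 1).

- **(F1)** With probability at least $1-1/T$, $\|\sum_{s<t}\epsilon_sx_s\|^2_{V_t^{-1}}\le2dL$ for all $t\le T$.
- **(F2)** $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2dL$.
- **(F3)** Cold-start LinUCB has expected regret at most $CdL\sqrt T$.
- **(F4)** If $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I_d$, then $\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le2\sqrt{dy}+2y$ with probability at least $1-2e^{-y}$.

For $T\ge d^2$ and unrestricted $k$, the rate $d\sqrt T$ cannot be improved even for oblivious contexts (Lattimore and Szepesvári, 2020, Chapter 24).

## 3. Warm Starting Without Knowing the Drift

We give learners for adaptive and then for oblivious contexts, followed by the lower bound that matches them.

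### 3.1. Adaptive Contexts

Algorithm 1 acts on the guess while testing it. It explores with probability inversely proportional to the possible cost of exploring, in the spirit of Abe and Long (1999). Its test statistic is a centred quadratic form in the estimated drift, of the kind found in the marginal likelihood of $\alpha$. Han et al. (2026) use a similar parallel-sum matrix.

When the design is independent of the noise, the statistic fluctuates by $\sqrt d$ rather than $d$. This is the familiar advantage of testing over estimation (Ingster, Tsybakov and Verzelen, 2010), which Foster, Krishnamurthy and Luo (2019) exploit for i.i.d. contexts. Our learner preserves the independence by letting rewards affect only the time of its alarm.

---

**Algorithm 1** Audited Warm Start

**Input:** $\hat\mu,H,T$ and $\kappa\in\{\sqrt d,d\}$

Set $\tau=7\kappa L$, $\gamma=\tau dL/H$, $\alpha=\tau/\gamma^2$ and $\rho=H/T$.

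**for** $t=1,\dots,T$:

1. Let $\hat\delta_t=V_t^{-1}\sum_{s<t}(r_s-\hat\mu^\top x_s)x_s$ and $A_t=(V_t^{-1}+\alpha^{-1}I)^{-1}$.
2. Let $Z_t=\|\hat\delta_t\|_{A_t}^2-\operatorname{tr}\big(A_t(V_t^{-1}-V_t^{-2})\big)$.
3. If $Z_t>2\tau$, run cold-start LinUCB for all remaining rounds. {alarm}
4. Put $w_t(x)=4\sqrt\tau\|x\|_{V_t^{-1}}$. Among the current contexts, let $g_t$ maximise $\hat\mu^\top x$ and let $o_t$ maximise $\hat\mu^\top x+w_t(x)$.
5. Put $\omega_t=\min\{1,w_t(o_t)\}$. Pull $o_t$ with probability $p_t=\min\{1,\rho/\omega_t\}$, and $g_t$ otherwise. {take $p_t=1$ if $\omega_t=0$}

---

**Theorem 1** (Audited Warm Start Regret Bound). *Let the contexts be action-adaptive or reward-adaptive, and let $1\le H\le\kappa\sqrt T$. For every $k$ and $\hat\mu$, and for all $S\ge0$, Algorithm 1 satisfies*

$$\mathcal R(S)\le C\Big(H+\min\Big\{ST,\ \frac{\kappa dL^2T}{H}\Big\}\Big).$$

The proof is in Appendix A.

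### 3.2. Oblivious Contexts

To remove the last factor of $\sqrt d$, we replace the quadratic test by a few linear ones. Each compares the current estimate with one rival parameter over many rounds. The difficulty is to choose rivals that will still disagree with the estimate on contexts not yet seen.

We choose them by a race with exponential weights and random entry thresholds, adapting the method of Awerbuch, Azar, Fiat and Leighton (1996) for picking a winner. Only $\tilde O(d)$ races are needed, but measuring all their outcomes accurately would cost as much as a cold start. We therefore draw the precision of each measurement at random, as in Levin's work investment strategy (see Goldreich, 2014). Unless the measurement contradicts our prediction, we record the prediction as though it had been observed. The analysis shows that these records still define a valid confidence set.

Set

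$$\gamma=\frac{600dL^6}{H},\qquad B=\frac{\gamma T}{dL^3},\qquad M=18dL,\qquad\varepsilon_0^2=\frac1{18M}.$$

If $\gamma\ge1$, the learner is simply greedy for $\hat\mu$. Otherwise, let $\mathcal V$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points, and let $\mathcal D=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,2]$. Write $x_t[v]$ for the context in round $t$ that maximises $v^\top x$, with ties broken by index.

A *challenger* is a pair $a=(v,\Delta)\in\mathcal V\times\mathcal D$. Play is divided into phases, and phase $j$ has a convex set $K_j$ and an estimate $c_j$. In this phase, the challenger is *eligible* if $v\in K_j$. It *objects* in round $t$ if

$$v^\top(x_t[v]-x_t[c_j])\ge\Delta.$$

Finally, define $\operatorname{wid}_j(z)=\max_{u,u'\in K_j}(u-u')^\top z$.

---

**Algorithm 2** Racing Warm Start

**Input:** $\hat\mu,H,T$

Let $K_1$ be the unit ball, and give every challenger weight $w(a)=1$.

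**for** phases $j=1,2,\dots$, until $T$ rounds have been played:

1. Abort if no challenger is eligible. Let $c_j$ be the projection of $\hat\mu$ onto $K_j$. Let $\Phi_j$ be the total eligible weight and $m_j$ the number of earlier alarms.
2. For each eligible $a$, draw an independent $U_a\sim\mathcal U(0,1)$ and set $z_a=0$, $Y_a=0$.
3. Draw $\zeta_j\sim\mathcal U(0,1)$. Set $\nu_j=40L^2(m_j+1)$, $\varepsilon_j^2=\max\{\varepsilon_0^2,\zeta_j/\nu_j\}$ and $\rho_j=1024L/(B\varepsilon_j^2)$.
4. Repeat the following in each round $t$, until some $\operatorname{wid}_j(z_a)\ge1$.
   - Call an eligible $a$ *active* if $w(a)\ge U_a\Phi_j$. Abort if more than $60L$ challengers are active.
   - *Probe* each active, objecting $a=(v,\Delta)$ with probability $q_a=\rho_j/\Delta$, these events being mutually exclusive. To probe, draw a uniform sign $\varsigma$, pull $x_t[v]$ if $\varsigma=1$ and $x_t[c_j]$ otherwise, and add $2\varsigma r_t/(q_aB)$ to $Y_a$. If there is no probe, pull $x_t[c_j]$.
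   - For every active, objecting $a$, probed or not, add $(x_t[v]-x_t[c_j])/B$ to $z_a$.
   - For every eligible, objecting $a$, multiply $w(a)$ by $2^{\Delta/B}$.
5. Let $(z_j,Y_j)=(z_a,Y_a)$ for the first $a$, in a fixed order, with $\operatorname{wid}_j(z_a)\ge1$. {winner}
6. If $|Y_j-c_j^\top z_j|>2\varepsilon_j$, raise an *alarm* and set $\tilde Y_j=Y_j$. Otherwise the phase is *silent*, and $\tilde Y_j=c_j^\top z_j$.
7. Set $K_{j+1}=\{u\in K_j:\ |u^\top z_j-Y_j|\le\varepsilon_j,\ \sum_{i\le j}(u^\top z_i-\tilde Y_i)^2\le1\}$.

After an abort, play arbitrarily.

---

**Theorem 2** (Racing Warm Start Regret Bound). *Let the contexts be oblivious and let $1\le H\le\sqrt T$. For every $k$ and $\hat\mu$, and for all $S\ge0$, Algorithm 2 satisfies*

$$\mathcal R(S)\le C\Big(H+\min\Big\{ST,\ \frac{dL^6T}{H}\Big\}\Big).$$

The proof is in Appendix B.

### 3.3. A Regret Lower Bound

Our adversary never looks at $\theta_\star$, and its rule may be disclosed to the learner. It offers one safe arm, together with risky arms that the guess considers slightly worse. As in Jin (2026), the risky arms lie in directions of large posterior variance.

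The reward-adaptive adversary also makes them orthogonal to the posterior mean of the drift. Every reward then has almost the same predictive law with and without drift. Khamaru et al. (2021) use a different adaptive design to make a zero and a nonzero regression parameter look alike, in order to bound estimation error.

**Theorem 3** (Lower Bound for All Learners). *Let $\|\hat\mu\|=1/2$, let $\ell\in[1,d/4]$ be an integer, and let $k\ge2^\ell+1$. In each of the three classes, every learner with $\mathcal R(0)\le H$, where $H>0$, satisfies*

$$\mathcal R(S)\ge2^{-12}\min\Big\{ST\sqrt{\frac\ell d},\ \frac{\kappa\ell T}{H}\Big\}\qquad\text{for all }0<S\le\tfrac12.$$

*Proof.* Set

$$\sigma=\min\Big\{\frac S{5\sqrt d},\frac{\kappa\sqrt\ell}{64H}\Big\},\qquad\Delta=\frac{\sigma\sqrt\ell}8,\qquad n=\Big\lfloor\frac\kappa{\sigma^2}\Big\rfloor.$$

Then $d\sigma^2\le1/100$ and $n\ge\kappa/(2\sigma^2)$, so $H\le\Delta n/4$. It suffices to prove $\mathcal R(S)\ge\Delta T/8$.

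**Construction.** Let $F=\hat\mu^\perp$. Write $\mathbb P$ for the law of play when $\delta_\star=0$, and $\mathbb Q$ for the law when $\delta_\star\sim\mathcal N(0,\sigma^2I_F)$.

In each round the adversary chooses orthonormal vectors $e_1,\dots,e_\ell\in F$. It offers the $2^\ell$ *risky* contexts

$$u-4\Delta\hat\mu,\qquad u=\frac1{2\sqrt\ell}\sum_{i=1}^\ell\pm e_i,$$

and gives all remaining arms the *safe* context $0$. All contexts lie in the unit ball. A risky arm has $\|u\|^2=1/4$ and mean reward $\delta_\star^\top u-\Delta$.

Let $u_t$ be the vector $u$ pulled in round $t$, with $u_t=0$ for a safe pull. Define, on $F$,

$$G_t=\sum_{s<t}u_su_s^\top,\qquad\Sigma_t=(\sigma^{-2}I_F+G_t)^{-1},\qquad m_t=\Sigma_t\sum_{s<t}(r_s-\hat\mu^\top x_s)u_s.$$

Let $E_t$ be spanned by eigenvectors of $G_t$ for its $\ell+1$ smallest eigenvalues. With fixed tie-breaking, the three adversaries are as follows.

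- The oblivious adversary uses the same $e_i$ in every round.
- The action-adaptive adversary takes the $e_i$ in $E_t$.
- The reward-adaptive adversary takes the $e_i$ in $E_t\cap m_t^\perp$.

Each rule belongs to its class and depends only on the observed past. Hence, under $\mathbb Q$, the posterior of $\delta_\star$ before reward $t$ is $\mathcal N(m_t,\Sigma_t)$.

Let $t_*$ be the round of the $n$-th risky pull, or $T$ if there is none. For $t\le t_*+1$ we have $\operatorname{tr}G_t\le n/4$. Since $\dim F-\ell\ge d/2$, the eigenvalues of $G_t$ on $E_t$ are then at most $n/(2d)$.

**Safe pulls are costly under $\mathbb Q$.** Let $t\le t_*$. In the oblivious case $\|G_t\|\le n/4\le1/(4\sigma^2)$. In the other two cases, $G_t$ is at most $n/(2d)\le1/(2\sigma^2)$ on $E_t$. In every case, therefore, $e_i^\top\Sigma_te_i\ge2\sigma^2/3$.

A Gaussian variable of variance $s^2$ has expected absolute value at least $s\sqrt{2/\pi}$, whatever its mean. So the conditional expected regret of a safe pull is at least

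$$\frac1{2\sqrt\ell}\sum_{i=1}^\ell\mathbb E_{\mathbb Q}\big[|\delta_\star^\top e_i|\ \big|\ \text{past}\big]-\Delta\ \ge\ \sigma\sqrt{\frac\ell{3\pi}}-\Delta\ \ge\ \Delta.\tag{1}$$

**The two laws are close.** Let $\mathrm{KL}$ be the divergence from $\mathbb Q$ to $\mathbb P$ of the transcript through round $t_*$. Given the past and the arm, $r_t-\hat\mu^\top x_t$ has law $\mathcal N(0,1)$ under $\mathbb P$. Under $\mathbb Q$ its law is $\mathcal N(u_t^\top m_t,1+v_t)$, where $v_t=u_t^\top\Sigma_tu_t\le\sigma^2/4$. Safe pulls contribute nothing to the divergence. The chain rule and the bound $v-\log(1+v)\le v^2/2$ give

$$\mathrm{KL}\le\frac{n\sigma^4}{64}+\frac12\,\mathbb E_{\mathbb Q}\sum_{t\le t_*}(u_t^\top m_t)^2.\tag{2}$$

The first term is at most $1/6400$. For the reward-adaptive adversary the second term is zero.

For the other two adversaries, let $m_*,G_*,\Sigma_*$ be the values at time $t_*+1$, and let $\lambda$ be a deterministic bound on $\|G_*\|$. The posterior mean is a martingale. Moreover, $u_t$ and the event $\{t\le t_*\}$ are known before reward $t$. Jensen's inequality therefore gives

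$$\mathbb E_{\mathbb Q}\sum_{t\le t_*}(u_t^\top m_t)^2\le\mathbb E_{\mathbb Q}\big[m_*^\top G_*m_*\big]\le\lambda\,\mathbb E_{\mathbb Q}\|m_*\|^2=\lambda\,\mathbb E_{\mathbb Q}\operatorname{tr}(\sigma^2I_F-\Sigma_*)\le\frac{\lambda n\sigma^4}4.$$

The last step uses $\sigma^2I_F-\Sigma_*\preceq\sigma^4G_*$.

In the oblivious case take $\lambda=n/4$. The second term of (2) is then at most $1/32$.

In the action-adaptive case, $u_t$ lies in the invariant subspace $E_t$ of $G_t$. The update leaves $G_t$ unchanged on $E_t^\perp$, and makes it at most $n/(2d)+1/4$ on $E_t$. By induction we may take $\lambda=n/(2d)+1/4$. The second term of (2) is then at most $1/16+1/3200$.

Thus $\mathrm{KL}\le1/8$ in all three cases. By Pinsker's inequality, the total variation distance is at most $1/4$.

**Conclusion.** If $\mathcal R(0)\ge\Delta T/8$ we are done, because $\mathcal R$ is nondecreasing. Otherwise $\mathcal R(0)\le\Delta n'/4$, where $n'=\min\{n,T/2\}$.

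Let $\mathcal E$ be the event that fewer than $n'$ risky pulls occur by round $t_*$. Under $\mathbb P$ each risky pull costs $\Delta$, so Markov's inequality gives $\mathbb P(\mathcal E)\ge3/4$. Hence $\mathbb Q(\mathcal E)\ge1/2$. On $\mathcal E$ we have $t_*=T$ and at least $T/2$ safe pulls. Summing (1) over the safe pulls up to $t_*$ yields $\mathbb E_{\mathbb Q}Reg(T)\ge\Delta T/4$.

It remains to discard large drifts. Since $S^2\ge25d\sigma^2$ and $\mathbb E_{\mathbb Q}e^{\|\delta_\star\|^2/(4\sigma^2)}\le2^{d/2}$, we have $\mathbb Q(\|\delta_\star\|>S)\le e^{-5d}$. On that event the regret per round is at most $\Delta+\|\delta_\star\|\le2\|\delta_\star\|$. By Cauchy–Schwarz, the event contributes at most $2T\sigma\sqrt d\,e^{-5d/2}\le\Delta T/8$ to the expectation. All remaining parameters have $\|\delta_\star\|\le S$ and $\|\theta_\star\|\le1$, so $\mathcal R(S)\ge\Delta T/8$. □

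## 4. Limits of an Adaptive Drift Hyperparameter

For $k>2^{d/4}$ we may take $\ell=\lfloor d/4\rfloor\ge d/8$. Theorem 3 then reads

$$\mathcal R(S)\ge c\min\{ST,\ \kappa dT/H\},$$

which matches the drift-dependent terms of Theorems 1 and 2, up to logarithms, at every $S\le1/2$. The two ends of the profile give the table in Section 1.

**Corollary 4** (Optimal Trade-off). *There are universal constants $c,C>0$ with the following property. Let $\|\hat\mu\|=1/2$, $k>2^{d/4}$ and $0<W\le cT$. In each of the three classes:*

1. *every learner with $\mathcal R(2)\le W$ has $\mathcal R(0)\ge c\,\kappa dT/W$;*
2. *if $W\ge CdL^6\sqrt T$, some learner has $\mathcal R(2)\le W$ and $\mathcal R(0)\le CL^6\kappa dT/W$.*

*Proof.* For the first part, apply Theorem 3 with $S=1/2$. When $c$ is small enough, the first term of its minimum gives a bound exceeding $W$, so the second term must apply.

For the second part, let $C_0\ge1$ be the larger of the constants in Theorems 1 and 2, and take $H=2C_0\kappa dL^6T/W$. If $W\ge2C_0dL^6\sqrt T$, then $1\le H\le\kappa\sqrt T$. It follows that $\mathcal R(2)\le C_0H+W/2\le W$ and $\mathcal R(0)\le C_0H$. □

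**The cost of not knowing $S$.** A learner that is told $S$ can choose between greedy play and LinUCB, and so obtain regret $\tilde O(\min\{ST,d\sqrt T\})$. With $H=\kappa\sqrt T$, our learners obtain the same bound without $S$, plus an additive $O(\kappa\sqrt T)$. Under the conditions of Corollary 4, this extra term is necessary up to logarithms.

**Tuning from data.** Any rule for updating $\alpha$, $S$ or the exploration rate defines a learner, so Corollary 4 applies to it. This includes the empirical Bayes rule of Oetomo et al. (2023). Suppose that such a learner has worst-case regret $\tilde O(d\sqrt T)\le cT$ against reward-adaptive contexts. Then, in the setting of the corollary, its regret at an exact guess is still $d\sqrt T$ up to logarithms. More pre-training cannot help, since the guess is already exact.

Equation (2) locates the obstacle. Its left-hand side is the expected log marginal likelihood ratio between the drift priors $\alpha=\sigma^{-2}$ and $\alpha=\infty$ on $F$. Against the reward-adaptive adversary, this is at most $d\sigma^2/64$ throughout the first $\lfloor d/\sigma^2\rfloor$ risky pulls. The marginal likelihood thus barely distinguishes the two priors, even on the sample scale needed to estimate the drift itself.

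## 5. Conclusions and Future Work

With Gaussian noise and unrestricted arms, we have determined up to logarithmic factors how much a warm start can achieve when its drift is unknown. The answer differs polynomially across three classes of contexts that have the same minimax rate. Two questions remain open.

**Few Arms.** Theorem 3 applies to every $k\ge3$, with $\ell$ of order $\min\{\log k,d\}$. Our upper bounds do not depend on $k$, so the bounds match only when $\log k$ is of order $d$. We have not determined the trade-off for smaller $k$.

**Computation.** Algorithm 2 keeps a weight for every point of an exponentially large net. We do not know whether its guarantee is attainable in polynomial time.

## A. Full Proof of the Regret Bound of Audited Warm Start

Consider the version of Algorithm 1 that ignores alarms. It agrees with the real algorithm until the first alarm. Define

$$\bar\delta_t=(I-V_t^{-1})\delta_\star,\qquad Q_t=\|\bar\delta_t\|_{A_t}^2.$$

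**Lemma 5.** *With probability at least $1-1/T$, we have $|Z_t-Q_t|\le Q_t/2+\tau$ for all $t\le T$.*

*Proof.* Put

$$a=A_t^{1/2}\bar\delta_t,\qquad\xi=A_t^{1/2}V_t^{-1}\sum_{s<t}\epsilon_sx_s,\qquad\Gamma=A_t^{1/2}(V_t^{-1}-V_t^{-2})A_t^{1/2}.$$

Since $A_t\preceq V_t$, we have $0\preceq\Gamma\preceq I$. Also $A_t^{1/2}\hat\delta_t=a+\xi$, so

$$Z_t-Q_t=2a^\top\xi+\|\xi\|^2-\operatorname{tr}\Gamma.$$

For reward-adaptive contexts, (F1) and $A_t\preceq V_t$ give $\|\xi\|^2\le2dL$ for all $t$. Therefore

$$|Z_t-Q_t|\le Q_t/2+3\|\xi\|^2+d\le Q_t/2+7dL.$$

For action-adaptive contexts, neither the adversary nor the alarm-ignoring learner uses rewards to make its choices. The sequence $(x_s)$ is therefore independent of the noise, and conditionally on it $\xi\sim\mathcal N(0,\Gamma)$. By the Gaussian tail bound and (F4), with probability at least $1-4e^{-2L}$,

$$2|a^\top\xi|\le4\sqrt{LQ_t}\le Q_t/2+8L,\qquad\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le2\sqrt{2dL}+4L.$$

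Now $12L+2\sqrt{2dL}\le7\sqrt d\,L$, and a union bound over $t$ finishes the proof. □

Failure of this event costs at most $2$ in expectation. We treat the rounds before and after the alarm separately.

**Before the alarm: first bound.** The definition of $o_t$ gives $\hat\mu^\top(g_t-o_t)\le\min\{2,w_t(o_t)\}\le2\omega_t$. The conditional expected regret of a round is thus at most $2\|\delta_\star\|+2p_t\omega_t\le2S+2\rho$. The total is at most $2ST+2H$.

**Before the alarm: second bound.** On the event of Lemma 5, $Z_t\le2\tau$ implies $Q_t\le6\tau$. Since $\|\delta_\star\|\le2$, every $x$ then satisfies

$$|\delta_\star^\top x|\le\sqrt{6\tau}\,\|x\|_{A_t^{-1}}+|\delta_\star^\top V_t^{-1}x|\le\sqrt{6\tau}\big(\alpha^{-1/2}+\|x\|_{V_t^{-1}}\big)+2\|x\|_{V_t^{-1}}\le3\gamma+w_t(x).$$

The best mean reward is therefore at most $\hat\mu^\top o_t+w_t(o_t)+3\gamma$. The definitions of $g_t$ and $o_t$ give $\hat\mu^\top g_t\ge\hat\mu^\top o_t$ and $w_t(g_t)\le w_t(o_t)$. So either arm has regret at most $\min\{2,6\gamma+2w_t(o_t)\}\le6\gamma+2\omega_t$.

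Next, $\omega_t\le\rho+p_t\omega_t^2/\rho$. Because $o_t$ is pulled with probability $p_t$, (F2) gives

$$\mathbb E\sum_tp_t\omega_t^2\le\mathbb E\sum_t\min\{1,16\tau\|x_t\|^2_{V_t^{-1}}\}\le32\tau dL.$$

The total is at most $6\gamma T+2H+64\tau dL/\rho=70\gamma T+2H$.

**After the alarm.** On the event of Lemma 5, an alarm implies $Q_t>2\tau/3$. Since $Q_t\le\alpha\|\delta_\star\|^2$, this forces $\|\delta_\star\|>\gamma/2$. So if $\|\delta_\star\|\le\gamma/2$, an alarm has probability at most $1/T$.

If instead $\|\delta_\star\|>\gamma/2$, then $\gamma T\le2\min\{ST,\gamma T\}$. By (F3) and $H\le\kappa\sqrt T$, the expected regret after the alarm is at most $CdL\sqrt T\le C\gamma T$.

Adding the two parts gives $\mathcal R(S)\le C(H+\min\{ST,\gamma T\})$, where $\gamma T=7\kappa dL^2T/H$. This proves Theorem 1. □

## B. Full Proof of the Regret Bound of Racing Warm Start

If $\gamma\ge1$, greedy play has regret at most $2\min\{ST,T\}$, which suffices. So assume $\gamma<1$. The condition $H\le\sqrt T$ gives

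$$\gamma\ge600dL^6/\sqrt T,\qquad B\ge4,\qquad|\mathcal D|\le L,\qquad B\gamma\ge600^2dL^9.$$

In a round without an abort, the probing probabilities sum to at most

$$60L\rho_j/\gamma\le60\cdot1024\cdot324\,dL^3/(B\gamma)\le1,$$

so the algorithm is well defined.

Fix the contexts, and let $\bar\theta\in\mathcal V$ be within $1/T$ of $\theta_\star$. Put $\bar S=S+1/T$, so that $\|\bar\theta-\hat\mu\|\le\bar S$. Measuring regret with $\bar\theta$ in place of $\theta_\star$ changes it by at most $2$.

Let $\mathcal H_j$ be the history before phase $j$. We use obliviousness through the following observation. Given $\mathcal H_j$ and the thresholds $U_a$, the active sets, the vectors $z_a$, the length of the phase and its winner are all determined. None depends on $\zeta_j$, the probes or the rewards of that phase. Call a phase *completed* if it produces a winner.

**Lemma 6** (Geometry). *Let $a=(v,\Delta)$ have objected $n_a$ times while active in phase $j$. Throughout that phase,*

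$$v^\top z_a\ge0,\qquad n_a\Delta/B\le\operatorname{wid}_j(z_a)\le2,\qquad\|z_a\|\le4/\gamma.\tag{3}$$

*There are at most $M$ phases. If $\bar\theta\in K_j$, then $\|\bar\theta-c_j\|\le\bar S$ and*

$$m_j\le\bar m:=17M\min\{1,\bar S/\gamma\}.$$

*Proof.* Each objection adds at least $\Delta/B$ to $v^\top z_a$ and a nonpositive amount to $c_j^\top z_a$. Since $v,c_j\in K_j$, the two lower bounds in (3) follow. A round increases the width by at most $4/B\le1$, and the phase stops once a width reaches $1$. So the width never exceeds $2$, and $\|z_a\|\le2n_a/B\le4/\gamma$.

Let $J_j=I+\sum_{i<j}z_iz_i^\top$. Any $u,u'\in K_j$ satisfy $\|u-u'\|_{J_j}^2\le4+4$. A winner therefore has $\|z_j\|^2_{J_j^{-1}}\ge1/8$. After $N\le T$ completed phases,

$$(9/8)^N\le\det J_{N+1}\le\Big(1+\frac{16N}{d\gamma^2}\Big)^d\le(dT)^{2d}.$$

Hence $N\le17dL$, and there are at most $17dL+1\le M$ phases.

Now suppose $\bar\theta\in K_j$. Projection onto a convex set is nonexpansive, so $\|\bar\theta-c_j\|\le\bar S$. Since the sets are nested and convex, for $i<j$ we have

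$$\|c_{i+1}-\hat\mu\|^2\ge\|c_i-\hat\mu\|^2+\|c_{i+1}-c_i\|^2.$$

An alarm in phase $i$ forces $|(c_{i+1}-c_i)^\top z_i|\ge\varepsilon_0$, and thus $\|c_{i+1}-c_i\|\ge\varepsilon_0\gamma/4$. Since $\|c_j-\hat\mu\|\le\bar S$, we obtain $m_j\le288M\bar S^2/\gamma^2$. Taking the geometric mean with $m_j\le M$ gives $m_j\le17M\bar S/\gamma$. □

**Lemma 7** (The Race). *Condition on $\mathcal H_j$, and suppose some challenger is eligible. With probability at least $1-2e^{-2L}$, phase $j$ is not aborted and ends with total eligible weight at most $20L\Phi_j$.*

*Proof.* Let the phase start in round $t_j$. For $t_j\le t\le T+1$, let $w_t(a)$ be the weight that $a$ would have before round $t$ if the phase never ended. These weights are determined by $\mathcal H_j$, and each at most doubles in a round.

Let $t^\circ$ be the first $t$ at which their total over eligible challengers reaches $10L\Phi_j$, or $T+1$ if there is none. The total at $t^\circ$ is at most $20L\Phi_j$. The number of challengers with $U_a\Phi_j\le w_{t^\circ}(a)$ is thus a sum of independent Bernoulli variables with mean at most $20L$. It exceeds $60L$ with probability at most $e^{20L(e-1)-60L}\le e^{-2L}$.

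It remains to show that the phase ends before round $t^\circ$. This is trivial if the total never reaches $10L\Phi_j$. Otherwise, call $a$ *fast* if $w_{t^\circ}(a)\ge2w_{t_j}(a)$. The fast challengers have total weight at least $(10L-2)\Phi_j\ge8L\Phi_j$ at time $t^\circ$. By independence, with probability at least $1-e^{-2L}$ one of them has $U_a\Phi_j\le w_{t^\circ}(a)/4$.

When this challenger first becomes active, its weight is at most

$$\max\{w_{t_j}(a),\,2U_a\Phi_j\}\le w_{t^\circ}(a)/2.$$

So if the phase is still running, it accumulates $n_a\Delta\ge B$ by the end of round $t^\circ-1$. By (3), this ends the phase. □

**Lemma 8** (Measurement). *Condition on $\mathcal H_j$, the thresholds and $\zeta_j$, and suppose phase $j$ is completed. Then $|Y_j-\bar\theta^\top z_j|\le\varepsilon_j$ with probability at least $1-2e^{-2L}$.*

*Proof.* Let $a$ be the winner and write $q=q_a$. Then $BY_j$ is a sum of $n_a$ independent terms of the form $X=2\varsigma r_t\mathbb 1\{a\text{ probed}\}/q$.

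Given a probe, $\varsigma\theta_\star^\top x_t$ lies in $[-1,1]$ and has mean $b=\theta_\star^\top(x_t[v]-x_t[c_j])/2$. For $|h|\le1/2$, Hoeffding's lemma and the Gaussian moment generating function give

$$\mathbb E[e^{h\varsigma r_t}\mid\text{probe}]\le e^{hb+h^2}\le1+hb+4h^2.$$

Taking $h=2\lambda/q$, we obtain $\mathbb Ee^{\lambda X}\le\exp(2\lambda b+16\lambda^2/q)$ for $|\lambda|\le q/4$.

The means $2b$ sum to $B\theta_\star^\top z_j$. By (3), $n_a/q\le2B/\rho_j$, and also $q\ge\rho_j/2$. Chernoff's bound with $\lambda=\pm\varepsilon_j\rho_j/128$ yields

$$\Pr\big(|Y_j-\theta_\star^\top z_j|\ge\varepsilon_j/2\big)\le2\exp(-B\rho_j\varepsilon_j^2/512)=2e^{-2L}.$$

Finally, $|(\theta_\star-\bar\theta)^\top z_j|\le4/(\gamma T)\le\varepsilon_0/2$. □

**Lemma 9** (Validity). *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the algorithm never aborts, the conclusion of Lemma 7 holds in every phase, and $\bar\theta\in K_j$ for all $j$.*

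*Proof.* For a completed phase put $e_j=|(\bar\theta-c_j)^\top z_j|$. Let $\psi_j=\nu_je_j^2/9$ if the phase is completed and $e_j>3\varepsilon_0$, and let $\psi_j=0$ otherwise. This quantity is determined by $\mathcal H_j$ and the thresholds, which are independent of $\zeta_j$.

Since $e^\psi\max\{1-\psi,0\}\le1$, for each fixed $m$ the process

$$\Pi_N^{(m)}=\prod_{j\le N:\ m_j=m}e^{\psi_j}\,\mathbb 1\{\zeta_j\ge\psi_j\}$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays at most $e^{2L}$ with probability at least $1-e^{-2L}$.

Let $\mathcal G$ be the event that this holds for all $0\le m<T$, and that the conclusions of Lemmas 7 and 8 hold wherever they apply. Its complement has probability at most $5Te^{-2L}\le1/T$.

We bound $\sum_j(\bar\theta^\top z_j-\tilde Y_j)^2$ on $\mathcal G$, grouping the completed phases by the value $m$ of $m_j$. Each group is a run of silent phases followed by at most one alarm.

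- The alarm contributes at most $\varepsilon_j^2\le\varepsilon_0^2+1/(40L^2(m+1))$.
- A silent phase contributes $e_j^2\le9\varepsilon_0^2+9\psi_j/\nu_j$. It has $e_j\le3\varepsilon_j$, which implies $\zeta_j\ge\psi_j$. The bound on $\Pi^{(m)}$ then shows that $\sum\psi_j\le2L$ over the run.

Summing over groups, and using $\sum_{m<T}1/(m+1)\le L$, gives

$$\sum_j(\bar\theta^\top z_j-\tilde Y_j)^2\le9M\varepsilon_0^2+\frac{18L+1}{40L^2}\cdot L\le\frac12+\frac{19}{40}<1.$$

Together with Lemma 8, this shows that $\bar\theta$ meets every constraint imposed in Step 7. In particular, some challenger is always eligible, and Lemma 7 excludes the other kind of abort. □

We now split the regret of a round in phase $j$ into a greedy part and a probing part:

$$\bar\theta^\top(x_t[\bar\theta]-x_t)=\bar\theta^\top(x_t[\bar\theta]-x_t[c_j])+\bar\theta^\top(x_t[c_j]-x_t).$$

**The greedy part.** Work on $\mathcal G$. The first term is at most $2\|\bar\theta-c_j\|\le2\bar S$. By the choice of $\mathcal D$, it is also at most

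$$\gamma+2\sum_{\Delta\in\mathcal D}\Delta\,\mathbb 1\{(\bar\theta,\Delta)\text{ objects in round }t\}.$$

Each challenger $(\bar\theta,\Delta)$ is eligible in every phase. The eligible sets are nested, so Lemma 7 bounds its final weight by $(3T)^dL(20L)^M$. Taking logarithms, $\Delta$ times its total number of objections is at most $CBdL^2$. Summing over the at most $L$ values of $\Delta$ gives $CBdL^3=C\gamma T$. The greedy part thus totals at most $C\min\{\bar ST,\gamma T\}$.

**The probing part.** Let $P_j$ be the sum of the second term over phase $j$. Call the phase *regular* if $\bar\theta\in K_j$ and it is not aborted. Regularity is determined by $\mathcal H_j$ and the thresholds, and on $\mathcal G$ every phase is regular.

In a regular phase, (3) gives

$$-\bar\theta^\top z_a\le(v-\bar\theta)^\top z_a\le\operatorname{wid}_j(z_a)\le2.$$

At most $60L$ challengers become active. Conditionally on $\mathcal H_j$, the thresholds and $\zeta_j$, the mean of $P_j$ is therefore

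$$\sum_a\frac{q_a}2\big(-B\bar\theta^\top z_a\big)\le\frac{60LB\rho_j}\gamma\le\frac{CL^2}{\gamma\varepsilon_j^2}.$$

Averaging over $\zeta_j$, and using Lemma 6,

$$\int_0^1\min\{\varepsilon_0^{-2},\nu_j/\zeta\}\,d\zeta\le\nu_j\big(1+\log\varepsilon_0^{-2}\big)\le CL^3(\bar m+1).$$

There are at most $M$ phases, so

$$\mathbb E\sum_{j\text{ regular}}P_j\le\frac{CML^5(\bar m+1)}\gamma\le CH(\bar m+1).$$

Moreover, $17MH\le306dL\sqrt T\le\gamma T$, and hence $H\bar m\le\min\{\bar ST,\gamma T\}$.

Both the regret and the sum over regular phases are at most $2T$ in absolute value. The complement of $\mathcal G$ therefore contributes only a constant. Since $\bar ST=ST+1$ and $H\ge1$, we conclude that

$$\mathcal R(S)\le C\big(H+\min\{ST,\gamma T\}\big),\qquad\gamma T=600dL^6T/H.$$

This proves Theorem 2. □
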